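\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf R}
\DeclareMathOperator{\sech}{sech}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof that Analytic Embeddings Give Random Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chwialkowski, Ramdas, Sejdinovic and Gretton that one random evaluation of an analytic representation almost surely separates two probability measures. Both of their representations are covered: smooth characteristic functions and kernel mean embeddings. The main step obtains the power series of a function in a reproducing kernel Hilbert space from one Cauchy--Schwarz inequality and the Riesz theorem in $\ell^2$, with no derivatives, approximating sequences or holomorphic extensions. We also settle what ``analytic kernel'' must mean for mean embeddings. If analyticity is required only in each variable separately, as the original definition is worded, the theorem is false. Joint analyticity, which we assume, is necessary for its conclusion. The proof therefore covers every case in which the original statement is true.
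\end{abstract}

\section{Introduction}

A nonparametric two-sample test needs a discrepancy that vanishes only when the two distributions coincide. The Maximum Mean Discrepancy \cite{gretton} is a standard choice, but its usual estimate takes quadratic time. Chwialkowski, Ramdas, Sejdinovic and Gretton \cite{crsg} observed that when distributions are represented by analytic functions, it is enough to compare these functions at a few random points. Their result, stated as Theorems 1 and 2 of \cite{crsg}, leads to linear-time tests. It has been reused in testing homogeneity \cite{sv}, independence \cite{jsg} and conditional independence \cite{smr}.

The result rests on two facts: the reproducing kernel Hilbert space (RKHS) of an analytic kernel consists of analytic functions, and a non-zero analytic function vanishes only on a null set. The original arguments for both have gaps. The first relies on the assertion that uniformly bounded pointwise limits of real analytic functions are analytic \cite[Proposition 5]{crsg}, which fails for $e^{-nx^2}$. The second treats the zero set as discrete \cite[Lemma 2]{crsg}, which fails for the function $x_1$ on $\R^2$.

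Correct proofs of both facts are known. Analyticity of RKHS functions is usually established by showing that they are smooth and controlling the growth of their derivatives \cite{sunzhou,ko}, or by passing to a kernel on a complex domain, as in \cite{shs} for the Gaussian kernel; see also \cite{saitoh} and \cite[Section 5]{neeb}. For zero sets the usual reference is Mityagin \cite{mityagin}, who uses the implicit function theorem. These arguments, put together, give the simplest complete proofs of the theorem known to us.

In Section \ref{sec:metrics} we state the two theorems and describe a shorter route. The power series of the kernel shows that evaluating an RKHS function at $t$ is a bounded linear operation on the sequence of monomials $(t^\alpha)_\alpha\in\ell^2$. The vector representing this operation is then the sequence of Taylor coefficients of the function. The device is the one behind Aronszajn's inclusion theorem \cite{aronszajn}, with the Hardy space of a polydisc as the larger space. Zero sets are handled by the folklore argument of restricting to lines through a point. Our contribution is to show that these two elementary steps suffice, and we prove both in full.

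In Section \ref{sec:joint} we turn to the hypothesis on the kernel. The main text of \cite{crsg} calls $k$ analytic when each $k(x,\cdot)$ is analytic, while its appendix speaks of analytic kernels on $\R^d\times\R^d$. The two readings agree for translation-invariant kernels, and hence for the theorem on smooth characteristic functions. For general mean embeddings we give a counterexample under the first reading, and we show that the second is forced by the conclusion.

All proofs are in Appendix \ref{app:proofs}. Those of the two theorems come first and do not depend on Section \ref{sec:joint}. Appendix \ref{app:other} compares them with the alternatives.

\section{Random metrics from analytic kernels}\label{sec:metrics}

In this section we recall the two distances of \cite{crsg} and state the results about them. A function is \emph{analytic} if near every point it is the sum of an absolutely convergent power series. A \emph{kernel} is a symmetric positive definite function $k:\R^d\times\R^d\to\R$. It is \emph{jointly analytic} if it is analytic on $\R^{2d}$. We write $H_k$ for its RKHS and allow complex scalars, so that both distances can be treated together. Since $f(x)=\langle f,k(\cdot,x)\rangle$ for $f\in H_k$, the Cauchy--Schwarz inequality gives, for all finite sums,
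\begin{equation}\label{eq:cs}
\Big|\sum_i\lambda_i f(x_i)\Big|^2\le\|f\|_{H_k}^2\sum_{i,j}\lambda_i\overline{\lambda_j}\,k(x_i,x_j).
\end{equation}
Throughout, $P,Q,U$ are Borel probability measures on $\R^d$. The test points $T_1,\dots,T_J$ are drawn independently from an absolutely continuous distribution on $\R^d$.

\begin{definition}[Random metric \cite{crsg}]
A family of non-negative random variables $\rho(P,Q)$, indexed by pairs from a class $\mathcal M$ of probability measures, is a random metric on $\mathcal M$ if for every fixed $P,Q,U\in\mathcal M$ the following hold almost surely:
\begin{enumerate}
\item $\rho(P,Q)=0$ if and only if $P=Q$;
\item $\rho(P,Q)=\rho(Q,P)$;
\item $\rho(P,Q)\le\rho(P,U)+\rho(U,Q)$.
\end{enumerate}
\end{definition}

\paragraph{Distances between smooth characteristic functions.}
Let $\varphi_P(t)=\int e^{it^\top x}dP(x)$, and let $l(x-y)$ be a translation-invariant kernel. The smooth characteristic function of $P$ and the associated distance are
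\[
\phi_P(t)=\int_{\R^d}\varphi_P(w)\,l(t-w)\,dw,\qquad
d^2_{\phi,J}(P,Q)=\frac1J\sum_{j=1}^J|\phi_P(T_j)-\phi_Q(T_j)|^2 .
\]

\begin{theorem}[{\cite[Theorem 1]{crsg}}]\label{th:cf}
Suppose that $l$ is analytic and integrable, and that its inverse Fourier transform is strictly positive. Let $\mathcal M$ be the class of all $P$ for which $\varphi_P$ is integrable. Then $\phi_P$ is analytic for each $P\in\mathcal M$, and $d_{\phi,J}$ is a random metric on $\mathcal M$ for each $J\ge1$.
\end{theorem}

\paragraph{Distances between mean embeddings.}
The mean embedding of $P$ and the associated distance are
\[
\mu_P(t)=\int_{\R^d}k(x,t)\,dP(x),\qquad
d^2_{\mu,J}(P,Q)=\frac1J\sum_{j=1}^J\big(\mu_P(T_j)-\mu_Q(T_j)\big)^2 .
\]
As in \cite{crsg}, the kernel is \emph{characteristic} if $P\mapsto\mu_P$ is an injective map from the probability measures into $H_k$. For a bounded continuous kernel, membership in $H_k$ is automatic, because $\int k(\cdot,x)\,dP(x)$ converges in norm.

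\begin{theorem}[{\cite[Theorem 2]{crsg}}]\label{th:me}
Suppose that $k$ is jointly analytic and characteristic. Then every $\mu_P$ is analytic, and $d_{\mu,J}$ is a random metric on the class of all probability measures for each $J\ge1$.
\end{theorem}

The original statement also asks that $k$ be integrable, which we do not need. Both theorems come from substituting the power series of the kernel into \eqref{eq:cs}. The right-hand side then depends on the points and weights only through the moments $\sum_i\lambda_i(x_i-a)^\alpha$ about the centre $a$ of the expansion. So $\sum_i\lambda_if(x_i)$ is a bounded linear function of the suitably scaled moments, which says that $f$ is a power series.

\section{Separate and joint analyticity}\label{sec:joint}

In this section we show that Theorem \ref{th:me} gives up no valid case of the original statement. Call $k$ \emph{separately analytic} if $k(x,\cdot)$ is analytic for every $x$. This is the wording used in the main text of \cite{crsg} and in \cite{sv}. Our first proposition shows that it is too weak for either half of the conclusion.

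\begin{proposition}\label{prop:counter}
There exist a bounded, continuous, integrable, characteristic and separately analytic kernel on $\R$, and probability measures $P\ne Q$, such that $\mu_P$ is not analytic and $\mu_P=\mu_Q$ on $(-\infty,0]$. For standard Gaussian test points, $d_{\mu,J}(P,Q)=0$ with probability $2^{-J}$.
\end{proposition}

One might still hope for a hypothesis between separate and joint analyticity. The next proposition rules this out.

\begin{proposition}\label{prop:converse}
Let $k$ be a kernel such that $\mu_P$ is defined and analytic for every $P$. Then $k$ is jointly analytic.
\end{proposition}

Thus a characteristic kernel satisfies the full conclusion of Theorem \ref{th:me} if and only if it is jointly analytic. The Gaussian kernels used in the experiments of \cite{crsg} are jointly analytic, so the counterexample does not affect them.

\appendix

\section{Proofs}\label{app:proofs}

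\subsection*{Proof of Theorem \ref{th:me}}

We begin with the one lemma that both theorems need.

\begin{lemma}\label{lem:main}
If $k$ is jointly analytic, then every $f\in H_k$ is analytic, and every non-zero $f\in H_k$ is non-zero Lebesgue almost everywhere.
\end{lemma}

\begin{proof}
Fix $a\in\R^d$ and expand $k$ about $(a,a)$. For small $r>0$ and all $s,t\in(-1,1)^d$,
\[
k(a+rs,a+rt)=\sum_{\alpha,\beta\in\mathbf N_0^d}c_{\alpha\beta}\,s^\alpha t^\beta,
\qquad M:=\sum_{\alpha,\beta}|c_{\alpha\beta}|<\infty .
\]
For $t\in(-1,1)^d$, the sequence of monomials $e(t)=(t^\alpha)_\alpha$ lies in $\ell^2(\mathbf N_0^d)$. If $v=\sum_i\lambda_ie(t_i)$ is a finite combination of such sequences, then \eqref{eq:cs} reads
\begin{equation}\label{eq:key}
\Big|\sum_i\lambda_if(a+rt_i)\Big|^2
\le\|f\|_{H_k}^2\sum_{\alpha,\beta}c_{\alpha\beta}\,v_\alpha\overline{v_\beta}
\le M\,\|f\|_{H_k}^2\,\|v\|_{\ell^2}^2 .
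\end{equation}
Hence $e(t)\mapsto f(a+rt)$ extends to a well-defined bounded linear functional on the closed span of the $e(t)$. By the Riesz theorem there is $b\in\ell^2$ such that
\[
f(a+rt)=\sum_\alpha b_\alpha t^\alpha,\qquad t\in(-1,1)^d .
\]
The series converges absolutely, since $b$ and $e(t)$ are in $\ell^2$. Thus $f$ is analytic.

Now suppose that $f(a)\ne0$, and let $Z$ be the closed set on which $f$ vanishes. For each unit vector $\theta$, the function $u\mapsto f(a+u\theta)$ is analytic on $\R$ and non-zero at $0$. Its zeros are therefore isolated, and so countable. In polar coordinates about $a$,
\[
\operatorname{Leb}(Z)=\int_{S^{d-1}}\int_0^\infty\mathbf 1_Z(a+u\theta)\,u^{d-1}\,du\,d\theta=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:me}]
Each $\mu_P$ lies in $H_k$, so it is analytic by Lemma \ref{lem:main}. The quantity $\sqrt J\,d_{\mu,J}(P,Q)$ is the Euclidean distance between $(\mu_P(T_j))_j$ and $(\mu_Q(T_j))_j$. It is therefore symmetric, satisfies the triangle inequality, and vanishes when $P=Q$. If $P\ne Q$, then $\mu_P-\mu_Q$ is a non-zero element of $H_k$. By Lemma \ref{lem:main} it is almost surely non-zero at $T_1$, so $d_{\mu,J}(P,Q)>0$ almost surely.
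\end{proof}

\subsection*{Proof of Theorem \ref{th:cf}}

\begin{proof}
The preceding proof applies to any injective map from a class of measures into the RKHS of a jointly analytic kernel. The kernel $k(s,t)=l(s-t)$ is jointly analytic, so it remains to check that $P\mapsto\phi_P$ maps $\mathcal M$ injectively into $H_k$.

The map $w\mapsto k(\cdot,w)$ is continuous with constant norm $\sqrt{l(0)}$, and $\varphi_P$ is integrable. Hence the integral $\phi_P=\int\varphi_P(w)\,k(\cdot,w)\,dw$ converges in $H_k$. Since $l$ is integrable, Fubini's theorem gives the identity of \cite[Proposition 3]{crsg}:
\[
\phi_P(t)=\int l(u)\int e^{i(t-u)^\top x}\,dP(x)\,du=\int e^{it^\top x}g(x)\,dP(x),
\qquad g(x)=\int e^{-iu^\top x}l(u)\,du .
\]
The function $g$ is bounded, and it is strictly positive by hypothesis. A finite measure is determined by its Fourier transform, so $\phi_P=\phi_Q$ implies $g\,dP=g\,dQ$, and thus $P=Q$.
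\end{proof}

\subsection*{Proof of Proposition \ref{prop:counter}}

\begin{proof}
We start from the classical example of a separately analytic function that is discontinuous, $\sigma(x,y)=2xy/(x^2+y^2)$ with $\sigma(0,0)=0$. Put
\[
w(x)=\frac{4x^2}{(1+x^2)^2},\qquad
k(x,y)=w(x)\,w(y)\,\big(\sigma(x,y)^3+\sigma(x,y)^4\big).
\]
For $x\ne0$ the function $k(x,\cdot)$ is rational with no real pole, and $k(0,\cdot)=0$. So $k$ is separately analytic. The bound $|k(x,y)|\le2w(x)w(y)$ shows that $k$ is bounded, and integrable both jointly and in each variable. It also gives continuity at the origin, the only point in doubt.

Let $h=\sech$. For signs $\varepsilon,\varepsilon'\in\{-1,1\}$,
\[
\sigma(\varepsilon e^u,\varepsilon'e^v)=\varepsilon\varepsilon'\,h(u-v),\qquad w(\varepsilon e^u)=h(u)^2 .
\]
The Fourier transform of $h$ is $\pi\sech(\pi\xi/2)>0$. By convolution, the powers $h^3$ and $h^4$ also have strictly positive transforms. It follows that $\sigma^3$, $\sigma^4$ and $k$ are positive definite.

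Given a finite signed measure $\nu$, restrict $w\,d\nu$ to $\{\pm x>0\}$ and let $\nu_\pm$ be its image under $x\mapsto\log|x|$. Then $\mu_\nu=\int k(x,\cdot)\,d\nu(x)$ satisfies
\begin{equation}\label{eq:conv}
\mu_\nu(\pm e^v)=h(v)^2\,\big[h^4*(\nu_++\nu_-)\pm h^3*(\nu_+-\nu_-)\big](v).
\end{equation}
If $\mu_\nu=0$, then both convolutions vanish, and taking Fourier transforms gives $\nu_+=\nu_-=0$. As $w>0$ away from the origin, $\nu$ is concentrated at $0$. When $\nu$ is a difference of probability measures its total mass is zero, so $\nu=0$. Thus $k$ is characteristic.

Finally, let $Q=\delta_0$, so that $\mu_Q=0$, and let $P$ have the probability density
\[
p(x)=\frac{(1+x)^2}{\pi(1+x^2)^2}.
\]
At $x=\pm e^u$ we have $|x|\,p(x)=h(u)(1\pm h(u))/(2\pi)$. For $\nu=P$, the measures $\nu_\pm$ therefore have densities $(h^3\pm h^4)/(2\pi)$, and \eqref{eq:conv} becomes
\[
\mu_P(\pm e^v)=\frac{h(v)^2}{\pi}\,\big[h^4*h^3\pm h^3*h^4\big](v).
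\]
Also $\mu_P(0)=0$. So $\mu_P$ vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. It is not analytic, and $d_{\mu,J}(P,Q)=0$ exactly when all $T_j\le0$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:converse}}

We first use Baire's theorem to make the separate analyticity uniform. The rest is Bernstein's argument for passing from uniform separate analyticity to joint analyticity \cite{bernstein}.

\begin{proof}
Each $k(\cdot,t)$ is bounded. Otherwise we could choose points with $|k(x_n,t)|\ge2^n$, and $\mu_P(t)$ would be undefined for $P=\sum_{n\ge1}2^{-n}\delta_{x_n}$. Let $E$ be the Banach space of countably supported finite signed measures, with the total variation norm. Then $\nu\mapsto\mu_\nu(t)$ is continuous on $E$ for each $t$, and every $\mu_\nu$ is analytic.

Fix $a\in\R^d$. Let $F_N$ be the set of $\nu\in E$ for which some holomorphic function on the open polydisc with centre $a$ and radius $1/N$ is bounded by $N$ and agrees with $\mu_\nu$ at real points. These sets are convex and symmetric, they cover $E$, and they are closed by Montel's theorem. By Baire's theorem one of them has an interior point, and so contains a ball about $0$. Since $\|\delta_x\|=1$, all the functions $k(x,\cdot)$ extend holomorphically to a common polydisc about $a$, with a common bound.

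Now fix $a,b\in\R^d$, and choose a radius $R$ and a bound $C$ that serve for both points. Put $r=Re^{-4}$ and
\[
G(\theta,\eta)=k(a+r\cos\theta,\;b+r\cos\eta),\qquad\theta,\eta\in\R^d,
\]
with cosines taken coordinatewise. By Cauchy's estimates, $G$ is Lipschitz in each argument uniformly in the other, so it is continuous. Let $\gamma_{mn}$, for $m,n\in\mathbf Z^d$, be its Fourier coefficients, and write $|m|=\sum_i|m_i|$. Since $|\cos z|<e^4$ when $|\operatorname{Im}z|\le4$, we may shift each $\theta_i$-contour to $\operatorname{Im}\theta_i=\pm4$ and obtain $|\gamma_{mn}|\le Ce^{-4|m|}$. Shifting in $\eta$ instead gives $|\gamma_{mn}|\le Ce^{-4|n|}$. The geometric mean of these bounds is
\[
|\gamma_{mn}|\le Ce^{-2(|m|+|n|)} .
\]
Let $\tau_j$ be the Chebyshev polynomials, defined by $\tau_j(\cos z)=\cos jz$. As $G$ is even in every coordinate, its Fourier series reads
\[
k(a+ru,b+rv)=\sum_{m,n}\gamma_{mn}\prod_{i=1}^d\tau_{|m_i|}(u_i)\,\tau_{|n_i|}(v_i),\qquad u,v\in[-1,1]^d .
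\]
The recurrence $\tau_{j+1}(z)=2z\tau_j(z)-\tau_{j-1}(z)$ gives $|\tau_j(z)|\le3^j$ for complex $|z|\le1$. Because $3<e^2$, the series converges uniformly on the unit polydisc of $\mathbf C^{2d}$. Its sum is holomorphic there, so $k$ is analytic at $(a,b)$.
\end{proof}

\section{Other proofs}\label{app:other}

\subsection{Analyticity through derivative bounds}

This route has three steps. One first proves, by induction and convergence of difference quotients in $H_k$, that every $f\in H_k$ is smooth and satisfies
\[
|\partial^\alpha f(t)|^2\le\|f\|_{H_k}^2\;\partial_x^\alpha\partial_y^\alpha k(x,y)\big|_{x=y=t}
\]
(see \cite[Section 4.3]{sc}). One then bounds the derivatives of $k$ by factorials, uniformly on a neighbourhood. Last, one estimates the Taylor remainder of $f$. Inequality \eqref{eq:key} replaces all three steps, and it does not require knowing beforehand that $f$ is even continuous.

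\subsection{Analyticity through holomorphic extension}

The approximation argument of \cite{crsg} can be repaired in a complex neighbourhood. One extends $k$ holomorphically and proves that the extension is still positive definite, or otherwise bounds the extended functions by their RKHS norms. One then approximates $f$ by finite combinations of the $k(\cdot,x)$ and applies a convergence theorem for holomorphic functions. The proof of Lemma \ref{lem:main} needs none of these steps, since it works with $f$ itself at real points.

\subsection{Zero sets}

Mityagin \cite{mityagin} covers the zero set of $f$ by the regular parts of the zero sets of its partial derivatives, and applies the implicit function theorem to each. Another standard proof uses Fubini's theorem and induction on the dimension. Here $f$ is defined on all of $\R^d$, so the lines through a single point where $f\ne0$ reduce the claim to one dimension at once.

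\end{document}
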